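# Short Expressions for Causal Effects Are NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identifiable causal effect can be written in terms of observed probabilities in many ways, and the expression returned by an identification algorithm may be far longer than necessary. Pruning and symbolic simplification were introduced to close this gap. We show that no efficient method closes it in general, even approximately. For any constants $\varepsilon>0$ and $c\ge1$, it is NP-hard to decide whether an identifiable effect in a graph with $n$ vertices has an expression with at most $n^{\varepsilon}$ probability terms or requires at least $n^{c}$ terms. Unless P = NP, no algorithm therefore finds an expression in time polynomial in the sizes of the graph and of the shortest expression. The shortest length is also NP-hard to approximate within a factor of $2^{n^{1-\varepsilon}}$. These results hold for one treatment and one outcome, and they cover all expressions built from probabilities by sums, products and quotients, however derived. They follow from bounds that tie the shortest length to the chromatic number of an undirected graph. The same bounds show that pruning to the fewest variables can raise the shortest length from five to exponentially many terms.

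## 1. Introduction

A causal effect is identifiable when the causal graph and the observed distribution determine it (Pearl, 2009). Identifiability can be decided in polynomial time, and complete algorithms such as ID also return an expression for the effect (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). This expression is what an analyst has to interpret and estimate, and it is often needlessly complicated.

Tikka and Karvanen (2018) shorten the expression by pruning, which removes unnecessary variables from the graph before and during the recursion of ID. Pruning complements their symbolic simplification procedure (Tikka and Karvanen, 2017) and has been extended to several data sources (Tabell et al., 2025). Lodato et al. (2026a,b) give a fast method for simplifying summations and analyze how sums and ratios become nested in the output of ID. Freni et al. (2026) study how to verify a proposed expression. When the form of the expression is fixed to back-door or front-door adjustment, suitable minimal sets of variables can be found efficiently (van der Zander et al., 2019; Wienöbst et al., 2024).

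The common goal of this work is an algorithm that returns a simple expression whenever one exists. We prove that, unless P = NP, no efficient algorithm does so, even if its output may be polynomially longer than the shortest expression. The difficulty in proving this is that a short expression need not resemble the output of any known algorithm. It may exploit any constraint that the graph imposes on the observed distribution, so a lower bound has to cover all correct expressions at once.

An example shows where the hardness comes from. Take the edges $W_v\to Z_v\to X\to Y$ for $v=1,\dots,N$, where $N\ge2$. Join each $W_v$ by bidirected edges to $X$, to $Y$ and to every other $W_u$, and add $W_v\leftrightarrow Z_{v+1}$ for $v<N$. No variable can be made latent without losing identifiability, and ID needs $N$ nested rounds. Nevertheless,

$$
P_x(y)=\frac{\displaystyle\sum_{\mathbf w}\frac{P(x,y,\mathbf w,\mathbf z)}{P(\mathbf z_{\rm odd}\mid\mathbf w_{\rm odd})\,P(\mathbf z_{\rm even}\mid\mathbf w_{\rm even})}}{\displaystyle\sum_{\mathbf w}\frac{P(x,\mathbf w,\mathbf z)}{P(\mathbf z_{\rm odd}\mid\mathbf w_{\rm odd})\,P(\mathbf z_{\rm even}\mid\mathbf w_{\rm even})}}. \tag{1}
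$$

If a conditional probability is counted as two terms, this expression has ten terms, and we will see that ten is the minimum. The division into odd and even indices is a coloring of a path. When the edges $W_u\leftrightarrow Z_v$ follow an arbitrary undirected graph $H$, every proper coloring of $H$ gives an expression of this kind. Our central result is that no expression can do much better. For a graph made of $d$ such layers, the least number $L$ of terms satisfies

$$
2\,(2\chi_f(H)+1)^d\;\le\;L\;\le\;2\,(2\chi(H)+1)^d,
$$

where $\chi$ is the chromatic number and $\chi_f$ is the fractional chromatic number.

The lower bound rests on the sensitivity of the effect to relative errors in the observed distribution. This quantity was introduced to causal identification by Schulman and Srivastava (2016), who showed that it can be of order $\exp(n^{0.49})$, and it was studied further by Gordon et al. (2021). Instability in a particular graph does not show that short expressions are hard to find when they exist. For that we need a lower bound that follows an NP-hard parameter and is nearly attained by explicit expressions. To our knowledge, no earlier hardness result concerns the shortest identifying expression.

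Section 2 gives the definitions. Section 3 constructs the graphs and their short expressions, and Section 4 proves the lower bound. The hardness results are derived in Section 5. Section 6 contains examples, including one in which pruning is exponentially harmful, and Section 7 discusses the scope of the results.

## 2. Definitions

Capital letters denote vertices and the corresponding variables, small letters denote values, and bold letters denote sets. A *semi-Markovian graph* (SMG) $G$ has a vertex set $\mathbf V$, directed edges that form no cycle, and bidirected edges. All variables take finitely many values.

**Definition 1 (causal model).** A *clique model* for $G$ consists of mutually independent latent variables and a function for each $A\in\mathbf V$. The function determines $A$ from its parents and from some of the latent variables. The vertices that read any one latent variable must be pairwise joined by bidirected edges. The model is *semi-Markovian* if each latent variable is read by at most two vertices. It is *positive* if its observed distribution satisfies $P(\mathbf v)>0$ for all $\mathbf v$.

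The causal effect $P_x(y)$ is the distribution of $Y$ after the function for $X$ is replaced by the constant $x$. Our theorems concern semi-Markovian models. Clique models are a tool in the proofs.

**Definition 2 (expression).** A *term* is a marginal probability $P(\mathbf a)$ of a set $\mathbf A\subseteq\mathbf V$. Each of its arguments is a fixed value or a value symbol, such as $a$ or $a'$. A *weight* is a positive function of value symbols that does not depend on $P$. Terms and weights are expressions. If $E$ and $F$ are expressions, then so are $EF$, $E/F$, $E+F$ and $\sum_a E$. The *length* $|E|$ is the number of occurrences of terms in $E$.

A conditional probability abbreviates a quotient of two terms. Summation signs and weights are not counted, which only strengthens our lower bounds. The outputs of ID, of pruning and of the simplification procedures cited above are all expressions in this sense.

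**Definition 3 (shortest length).** An expression *identifies* $P_x(y)$ in $G$ if it equals $P_x(y)$ in every positive semi-Markovian model for $G$, for all values of its free symbols. We write $L(G)$ for the least length of such an expression.

As in (1), an identifying expression may have free symbols other than $x$ and $y$, whose values then do not matter.

For $\mathbf A\subseteq\mathbf V$, let $Q[\mathbf A]=P_{\mathbf v\setminus\mathbf a}(\mathbf a)$, so that $Q[\mathbf V]=P$. This function depends only on the values of $\mathbf A$ and its parents. We use two standard consequences of the truncated factorization (Tian and Pearl, 2002). Let $\mathbf B\subseteq\mathbf A$.

- **(Q1)** If no vertex of $\mathbf B$ has a parent in $\mathbf A\setminus\mathbf B$, then $Q[\mathbf B]=\sum_{\mathbf a\setminus\mathbf b}Q[\mathbf A]$.
- **(Q2)** If no bidirected edge joins $\mathbf B$ to $\mathbf A\setminus\mathbf B$, then $Q[\mathbf A]=Q[\mathbf B]\,Q[\mathbf A\setminus\mathbf B]$.

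Throughout, $H$ is an undirected graph on $\{1,\dots,N\}$. Its chromatic number $\chi=\chi(H)$ is the least number of independent sets that partition its vertices. Its fractional chromatic number, in dual form, is

$$
\chi_f=\chi_f(H)=\max\Big\{\sum_{v}\omega_v\;:\;\omega_v\ge0,\ \ \sum_{v\in I}\omega_v\le1\text{ for every independent set }I\Big\}. \tag{2}
$$

These numbers satisfy $\chi_f\le\chi\le(1+\ln N)\chi_f$ (Lovász, 1975).

## 3. Layered Graphs

We build an SMG by repeatedly placing a layer that encodes $H$ upstream of the vertices already present.

**Definition 4 (layered graph).** The graph $G_0(H)$ is $X\to Y$, with vertex set $\mathbf V_0=\{X,Y\}$. The graph $G_{j+1}(H)$, with vertex set $\mathbf V_{j+1}$, is obtained from $G_j(H)$ by adding new vertices $W_1,\dots,W_N,Z_1,\dots,Z_N$ and the following edges:

1. $W_v\to Z_v$ for every $v$;
2. $Z_v\to A$ for every $v$ and every $A\in\mathbf V_j\setminus\{Y\}$;
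3. $W_v\leftrightarrow A$ for every $v$ and every $A\in\mathbf V_j$, and $W_u\leftrightarrow W_v$ for all $u\ne v$;
4. $W_u\leftrightarrow Z_v$ whenever $u<v$ and $u,v$ are adjacent in $H$.

The graph $G_d(H)$ has $n=2dN+2$ vertices. For $d=N=1$ it is the napkin graph (Pearl and Mackenzie, 2018). The letters $W_v$ and $Z_v$ always refer to the layer under discussion.

**Theorem 5.** *For every $H$ and every $d\ge0$, the effect $P_x(y)$ is identifiable in $G_d(H)$, and*
$$
2\,(2\chi_f+1)^d\le L(G_d(H))\le 2\,(2\chi+1)^d .
$$

The upper bound is proved next and the lower bound in Section 4. The first step is a sequence of fixing operations in the sense of Richardson et al. (2023), written as one weighted sum (compare Bhattacharya et al., 2022). A coloring then lets us merge the factors of the weight.

**Lemma 6.** *If $H$ has a proper coloring with $k$ colors, then an expression of length at most $2(2k+1)^d$ identifies $P_x(y)$ in $G_d(H)$.*

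**Proof.** Fix $j<d$ and consider the layer $\mathbf V_{j+1}\setminus\mathbf V_j$. Let $\mathbf A_v=\mathbf V_j\cup\{W_u,Z_u:u\ge v\}$, so that $\mathbf A_1=\mathbf V_{j+1}$ and $\mathbf A_{N+1}=\mathbf V_j$. The vertex $Z_v$ has no bidirected neighbor in $\mathbf A_v$, and it is the only child of $W_v$. By (Q2) and then (Q1),
$$
Q[\mathbf A_{v+1}]=\sum_{w_v}\frac{Q[\mathbf A_v]}{Q[Z_v]}.
$$
Since $Q[Z_u]$ does not depend on $w_v$ for $u\neq v$, these identities combine into
$$
Q[\mathbf V_j]=\sum_{\mathbf w}\frac{Q[\mathbf V_{j+1}]}{\prod_v Q[Z_v]} .
$$

Let $I$ be independent in $H$, and write $\mathbf W_I$ and $\mathbf Z_I$ for the vertices of the layer with indices in $I$. No vertex of $\mathbf Z_I$ has a bidirected neighbor in $\mathbf W_I\cup\mathbf Z_I$. Hence (Q2) gives $Q[\mathbf W_I\cup\mathbf Z_I]=Q[\mathbf W_I]\prod_{v\in I}Q[Z_v]$. If $I_1,\dots,I_k$ are the color classes, then
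$$
Q[\mathbf V_j]=\sum_{\mathbf w}Q[\mathbf V_{j+1}]\prod_{i=1}^k\frac{Q[\mathbf W_{I_i}]}{Q[\mathbf W_{I_i}\cup\mathbf Z_{I_i}]}. \tag{3}
$$
By (Q1), every numerator and denominator in the product is a marginal of $Q[\mathbf V_{j+1}]$. Thus (3) uses $2k+1$ copies of an expression for $Q[\mathbf V_{j+1}]$. Starting from $Q[\mathbf V_d]=P$, we obtain an expression of length $(2k+1)^d$ for $Q[\mathbf V_0]$.

Finally, $X$ is the only parent of $Y$, and no bidirected edge joins them. Therefore $P_x(y)=Q[Y]=Q[\mathbf V_0]/\sum_{y}Q[\mathbf V_0]$, which doubles the length. ∎

No pruning is possible in these graphs. To see this, we use two known facts. An effect is identifiable from a marginal distribution if and only if it is identifiable in the corresponding latent projection (Tikka and Karvanen, 2018, Section 4). Also, edges $A\to X\to Y$ and $X\leftrightarrow A\leftrightarrow Y$ form a hedge, which makes $P_x(y)$ non-identifiable (Shpitser and Pearl, 2006).

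**Lemma 7.** *If any vertex of $G_d(H)$ other than $X$ and $Y$ is made latent, then $P_x(y)$ is no longer identifiable.*

**Proof.** Making $Z_v$ latent creates $W_v\to X$, which gives the hedge above with $A=W_v$. Making $W_v$ latent creates $X\leftrightarrow Z_v\leftrightarrow Y$, which gives it with $A=Z_v$. ∎

## 4. A Lower Bound for All Expressions

The proof of the lower bound has four steps.

1. A short expression changes little when the observed probabilities change by small factors.
2. An identifying expression remains correct in clique models.
3. One layer can conceal a large change in the probability of a rare event.
4. Repeating the third step gives two models whose observed distributions are very close but whose effects differ by the factor $e$.

For positive distributions on the same space, let
$$
\operatorname{dist}(P,P')=\max_{\mathbf v}\left|\ln\frac{P'(\mathbf v)}{P(\mathbf v)}\right| .
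$$
The first step is the usual bound on relative errors in a computation without subtraction.

**Lemma 8.** *For every expression $E$ and all values of its free symbols,*
$$
|\ln E(P')-\ln E(P)|\le|E|\operatorname{dist}(P,P').
$$

**Proof.** The logarithm of a sum of positive numbers changes by at most the largest change in the logarithm of a summand. This proves the claim for terms and shows that it is preserved by both kinds of sums. Weights do not change. For products and quotients, the bounds for the two operands add. ∎

The second step also follows from the theorem of Evans (2018) that discrete latent variable models have the same equality constraints as nested Markov models. We give a direct proof.

**Lemma 9.** *An expression that identifies $P_x(y)$ in $G$ equals $P_x(y)$ in every positive clique model for $G$.*

**Proof.** Describe a semi-Markovian model by one latent variable for each bidirected edge and one kernel for each vertex. The kernel is the conditional distribution of the vertex given its parents and the latent variables on its edges. Call the model *signed* if the kernels still sum to one but may have negative entries.

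Fix the state spaces and the latent distributions. The signed kernels form an affine space, on which the usual and truncated factorizations define $P$ and $P_x(y)$ as polynomials. An expression is a rational function on this space, and all its denominators are positive wherever $P$ is positive. An identifying expression equals $P_x(y)$ on the open set of positive kernels, so the two are equal as rational functions. They therefore agree in every signed model with $P>0$.

It remains to reproduce a clique model by a signed semi-Markovian model. Suppose a latent variable $U$ with $m$ values is read by the clique $\mathbf K$. Give each $A\in\mathbf K$ its own copy $U_A$, all copies being equal. Let $f$ be the density of $(U_A)_{A\in\mathbf K}$ with respect to the uniform distribution on all $m^{|\mathbf K|}$ tuples.

Call a function *centered* if its average over each one of its arguments is zero. The analysis of variance decomposition gives $f=1+\sum_{\emptyset\ne\mathbf B\subseteq\mathbf K}f_{\mathbf B}$, where $f_{\mathbf B}$ is a centered function of $(u_A)_{A\in\mathbf B}$. Define $g_{\mathbf B}$ recursively by
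$$
f_{\mathbf B}=\sum_{\text{partitions }\pi\text{ of }\mathbf B}\ \prod_{\mathbf C\in\pi}g_{\mathbf C}.
$$
By induction each $g_{\mathbf B}$ is centered. It is thus a finite sum of products $\prod_{A\in\mathbf B}\phi_{t,A}(u_A)$ whose factors have average zero. Use distinct indices $t$ for all these products, and let $\mathbf B_t$ be the set to which the product $t$ belongs.

For every $t$ and every pair $\{A,A'\}\subseteq\mathbf B_t$, add an independent fair sign $\xi_{t,\{A,A'\}}$ to the latent variable on $A\leftrightarrow A'$. Let $A$ draw $U_A$ from the signed kernel
$$
\frac1m\Big(1+\sum_{t:\,A\in\mathbf B_t}\phi_{t,A}(u_A)\prod_{A'\in\mathbf B_t\setminus\{A\}}\xi_{t,\{A,A'\}}\Big),
$$
which sums to one over $u_A$. In the expansion of the product of these kernels, each vertex selects either the constant or one index $t$. After averaging over the signs, a selection survives exactly when every selected $t$ is selected by all of $\mathbf B_t$. The resulting density is the sum of $\prod g_{\mathbf C}$ over all families of disjoint nonempty subsets of $\mathbf K$, and this sum is $f$.

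Do this independently for every latent variable, and sum out each $U_A$ inside the kernel of $A$. The copies have the required joint distribution and do not depend on observed variables. Hence both $P$ and $P_x(y)$ are preserved. ∎

For the third step, fix weights $\omega_v$ attaining the maximum in (2), a number $\delta>0$ and a small number $\beta>0$. We describe an unprimed and a primed mechanism for one layer.

Each $Z_v$ is binary and has the *rest value* $0$. Each $W_v$ takes five values $w_v=(\sigma_v,b_v)$: the rest value $(0,1)$ and the four pairs in $\{-1,1\}\times\{0,1\}$. Let $\operatorname{supp}(\mathbf w)$ be the set of indices at which $\mathbf w$ is not at rest, and let
$$
F(\mathbf w)=\{v\in\operatorname{supp}(\mathbf w):\text{no neighbor }u<v\text{ of }v\text{ in }H\text{ lies in }\operatorname{supp}(\mathbf w)\}.
$$
The set $F(\mathbf w)$ is independent in $H$.

The layer has the following independent latent variables, in addition to private noise for each $Z_v$.

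- For each edge $u<v$ of $H$, a bit $U_{uv}$ is read by $W_u$ and $Z_v$. It equals $1$ with probability $\beta$ in both mechanisms.
- A pattern $\mathbf C$ with the same state space as $\mathbf W$ is read by all $W_v$. A value $\mathbf w$ with nonempty support has probability $\beta^{|\operatorname{supp}(\mathbf w)|}$ in the unprimed mechanism. In the primed mechanism this probability is multiplied by $\exp\big(\delta\sum_{v\in F(\mathbf w)}\sigma_v\omega_v\big)$. The remaining probability goes to the rest pattern.

Given $W_v=(\sigma_v,b_v)$, the variable $Z_v$ equals $b_v$ with probability $\beta$, with one exception. In the primed mechanism, if $U_{uv}=0$ for all neighbors $u<v$, this probability is $\beta e^{-2\delta\sigma_v\omega_v}$.

The values of $\mathbf W$ depend on a *mode*, which is supplied from outside the layer.

- In the *idle mode*, $W_u=C_u$ if $U_{uv}=1$ for all neighbors $v>u$. Otherwise $W_u$ is at rest.
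- In the *signal mode* $(\sigma,\mathbf z)$, where $\sigma\in\{-1,1\}$ and $\mathbf z\in\{0,1\}^N$, we have $W_v=(\sigma,z_v)$ for all $v$.

Let $D(\mathbf w,\mathbf z)$ be the probability of $(\mathbf W,\mathbf Z)=(\mathbf w,\mathbf z)$ in the idle mode. Let $T_\sigma(\mathbf w,\mathbf z)$ be its probability in the signal mode $(\sigma,\mathbf z)$, with the same $\mathbf z$. Define $D'$ and $T'_\sigma$ likewise for the primed mechanism.

**Lemma 10.** *As $\beta\to0$ with $H$ and $\delta$ fixed:*

*(a) $D$ and $D'$ are positive, and $\operatorname{dist}(D,D')\le\delta+o(1)$;*

*(b) $T'_\sigma=(e^{-2\delta\sigma\chi_f}+o(1))\,T_\sigma$;*

*(c) under both $D$ and $D'$, the whole layer is at rest with probability $1-o(1)$.*

**Proof.** Call a value of $(\mathbf C,(U_{uv}))$ an *explanation* of $\mathbf w$ if it yields $\mathbf W=\mathbf w$ in the idle mode. In every explanation, each $u\in\operatorname{supp}(\mathbf w)$ has $C_u=w_u$ and $U_{uv}=1$ for all neighbors $v>u$. In both mechanisms, the probability of an explanation has exact order $\beta^{k}$, where $k$ is $|\operatorname{supp}(\mathbf C)|$ plus the number of bits equal to $1$. There is therefore a unique explanation with the least $k$. It has $\mathbf C=\mathbf w$, and $U_{uv}=1$ exactly when $u\in\operatorname{supp}(\mathbf w)$.

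Given any explanation, the probability of $\mathbf Z=\mathbf z$ has exact order $\beta^{|\{v:z_v=b_v\}|}$. Thus $D(\mathbf w,\mathbf z)$ and $D'(\mathbf w,\mathbf z)$ are positive, and the least explanation accounts for a fraction $1-O(\beta)$ of each. Under this explanation, the two mechanisms for $Z_v$ can differ only when $v\in F(\mathbf w)$. For such $v$, the ratio of their probabilities is $e^{-2\delta\sigma_v\omega_v}$ if $z_v=b_v$, and $1+O(\beta)$ otherwise. Including the factor from $\mathbf C$, we obtain
$$
\ln\frac{D'(\mathbf w,\mathbf z)}{D(\mathbf w,\mathbf z)}=\delta\sum_{v\in F(\mathbf w)}\sigma_v\omega_v\big(1-2\cdot\mathbb 1[z_v=b_v]\big)+o(1).
$$
Since $F(\mathbf w)$ is independent, the sum has absolute value at most one. This proves (a).

In the signal mode $\mathbf W$ is constant, and the variables $Z_v$ are independent because they read disjoint sets of bits. The probability of $Z_v=z_v$ is $\beta$ in the unprimed mechanism and $\beta(e^{-2\delta\sigma\omega_v}+O(\beta))$ in the primed one. Multiplying over $v$ gives (b).

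For (c), the pattern $\mathbf C$ is at rest with probability $1-O(\beta)$. In that case $\mathbf W$ is at rest, and each $Z_v$ equals $0$ with probability $1-\beta$. ∎

The changes to the variables $Z_v$ add up over all of $H$ in a signal mode, but only over an independent set in the idle mode. We will use the signal mode on the rare occasions when two models for the downstream graph differ, so that the changes cancel this difference. The next definition records what the induction needs.

**Definition 11 ($(\Delta,\eta)$-pair).** Two positive clique models for $G_j(H)$ with the same observed state spaces form a $(\Delta,\eta)$-*pair* if the following conditions hold.

1. Their observed distributions satisfy $\operatorname{dist}(P,P')\le\Delta$.
2. In both models, $X$ is binary and $Y=S_X$ for a latent variable $S=(S_0,S_1)\in\{0,1\}^2$ in which $S_0$ is a fair bit. Moreover, $\Pr'(S_1=1)=e\cdot\Pr(S_1=1)>0$.
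3. Each vertex other than $Y$ has a rest value, which is the same in both models and is $0$ for $X$. In both models, given any value of $S$, all these vertices are at rest with probability at least $1-\eta$.

**Lemma 12.** *Let $\lambda=2\chi_f+1$. For every $j\ge0$, every $\Delta>1/(2\lambda^j)$ and every $\eta>0$, there is a $(\Delta,\eta)$-pair for $G_j(H)$.*

**Proof.** For $j=0$, let $X$, $S_0$ and $S_1$ be independent. Take $\Pr(X=1)=\Pr(S_1=1)=\beta$ in the unprimed model. In the primed model take $\Pr'(X=1)=\beta e^{-1/2}$ and $\Pr'(S_1=1)=\beta e$. As $\beta\to0$, the quantity $\ln(P'/P)$ tends to $1/2$ at $(x,y)=(1,1)$, to $-1/2$ at $(1,0)$, and to $0$ when $x=0$. A small $\beta$ gives the required pair.

Now assume the claim for $j$, and let $\Delta^*>1/(2\lambda^{j+1})$ and $\eta^*>0$ be given. Choose $\delta$ and $\Delta$ with
$$
\frac1{2\lambda^{j+1}}<\delta<\Delta^*,\qquad \frac1{2\lambda^{j}}<\Delta<\lambda\delta,
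$$
and put $\rho=e^{\lambda\delta}$. We will choose $\beta$ sufficiently small and then $\eta$ sufficiently small. Take a $(\Delta,\eta)$-pair for $G_j(H)$. Denote its observed distributions by $q$ and $q'$, and a configuration of $\mathbf V_j$ by $\mathbf r$.

*Separating a common part.* Define
$$
\begin{aligned}
&\sigma(\mathbf r)=1, && p(\mathbf r)=\frac{q'(\mathbf r)-q(\mathbf r)}{\rho-1}, && p'(\mathbf r)=\rho\,p(\mathbf r), &&\text{if }q'(\mathbf r)\ge q(\mathbf r),\\
&\sigma(\mathbf r)=-1, && p'(\mathbf r)=\frac{q(\mathbf r)-q'(\mathbf r)}{\rho-1}, && p(\mathbf r)=\rho\,p'(\mathbf r), &&\text{otherwise.}
\end{aligned}
$$
Then $p'=e^{\sigma\lambda\delta}p$. The differences $q-p$ and $q'-p'$ are both equal to $\mu=\min(q,q')-|q-q'|/(\rho-1)$. Since $\max(q,q')\le e^{\Delta}\min(q,q')$, we have
$$
\mu\ge\kappa\max(q,q'),\qquad\text{where }\ \kappa=e^{-\Delta}\,\frac{\rho-e^{\Delta}}{\rho-1}>0 . \tag{4}
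$$
The constant $\kappa$ does not depend on $\beta$ or $\eta$.

*The new models.* We describe the unprimed model for $G_{j+1}(H)$. The primed model is built in the same way from the primed ingredients.

Keep the latent variable $S$. For each $\mathbf z\in\{0,1\}^N$, take an independent copy of all other latent variables of the old model. Let $\mathbf R(\mathbf z)$ be the configuration that the old model produces from $S$ and copy $\mathbf z$. Each $\mathbf R(\mathbf z)$ has distribution $q$, and these configurations are independent given $S$.

Each vertex of $\mathbf V_j\setminus\{Y\}$ reads its new parents $\mathbf Z$ and applies its old function using copy $\mathbf Z$. We keep $Y=S_X$. The observed configuration of $\mathbf V_j$ is then $\mathbf R(\mathbf Z)$.

Using further independent latent variables, *mark* each index $\mathbf z$ with probability $p(\mathbf r)/q(\mathbf r)$, where $\mathbf r=\mathbf R(\mathbf z)$. If exactly one index $\mathbf z$ is marked, run the new layer in the signal mode $(\sigma(\mathbf R(\mathbf z)),\mathbf z)$. Otherwise run it in the idle mode.

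The mode is a function of latent variables, and we let every new $W_v$ read all of them. This is allowed in a clique model. By item 3 of Definition 4, adding the new vertices $W_v$ to a bidirected clique of $G_j(H)$ gives a bidirected clique of $G_{j+1}(H)$. Condition 2 of Definition 11 is inherited from the old pair.

*Marks are rare.* There are two configurations $\mathbf r$ in which all vertices except $Y$ are at rest. Since $S_0$ is fair, $q(\mathbf r)$ and $q'(\mathbf r)$ lie in $[(1-\eta)/2,\,1/2]$ for both of them. Their marking probability is therefore at most $\rho\eta/((\rho-1)(1-\eta))$ in either model. All other configurations together have probability at most $\eta$ given $S$. Hence, given any value of $S$, the probability that some index is marked is at most
$$
\gamma=2^N\Big(\eta+\frac{\rho\eta}{(\rho-1)(1-\eta)}\Big),
$$
which tends to zero with $\eta$.

*The observed distributions.* Fix $(\mathbf w,\mathbf z,\mathbf r)$. Suppose first that the layer ignored the marks on all indices other than $\mathbf z$. The event $\mathbf R(\mathbf z)=\mathbf r$ occurs without a mark on $\mathbf z$ with probability $\mu(\mathbf r)$, and with a mark with probability $p(\mathbf r)$. The probability of observing $(\mathbf w,\mathbf z,\mathbf r)$ would thus be
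$$
\tilde P(\mathbf w,\mathbf z,\mathbf r)=\mu(\mathbf r)D(\mathbf w,\mathbf z)+p(\mathbf r)T_{\sigma(\mathbf r)}(\mathbf w,\mathbf z).
$$
The other marks affect this observation only if $\mathbf R(\mathbf z)=\mathbf r$ and some other index is marked. By independence given $S$, that event has probability at most $\gamma q(\mathbf r)$. With (4), the true observed distribution $P$ satisfies
$$
\left|\frac{P}{\tilde P}-1\right|\le\frac{\gamma}{\kappa\,\min D}. \tag{5}
$$
The same argument gives (5) for $P'$, $D'$ and $\tilde P'=\mu D'+p'T'_\sigma$.

We compare $\tilde P$ and $\tilde P'$ one summand at a time. By Lemma 10(a), the logarithm of the ratio of the first summands has absolute value at most $\delta+o(1)$. The second summands either both vanish or, by Lemma 10(b), satisfy
$$
\ln\frac{p'T'_\sigma}{pT_\sigma}=\sigma\lambda\delta-2\sigma\delta\chi_f+o(1)=\sigma\delta+o(1).
$$
Thus $\operatorname{dist}(\tilde P,\tilde P')\le\delta+o(1)$ as $\beta\to0$, and the error bound does not depend on the old pair.

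*Choosing the parameters.* Choose $\beta$ so that this bound is strictly less than $\Delta^*$, and so that the idle layer is at rest with probability greater than $1-\eta^*/2$ in both mechanisms. This fixes $D$ and $D'$. By (5), a sufficiently small $\eta$ makes $P$ and $P'$ positive with $\operatorname{dist}(P,P')\le\Delta^*$, which is condition 1.

All vertices except $Y$ are at rest if no index is marked, the idle layer is at rest, and $\mathbf R(\mathbf 0)$ is at rest apart from $Y$. Given $S$, this fails with probability at most $\gamma+\eta^*/2+\eta$. For small $\eta$ this is at most $\eta^*$, which is condition 3. ∎

**Proof of Theorem 5.** Lemma 6 gives identifiability and the upper bound. Let $E$ be any identifying expression. For $\Delta>1/(2\lambda^d)$, take a pair from Lemma 12. By Lemma 9, $E$ is correct in both models. At $x=y=1$ the effect equals $\Pr(S_1=1)$, so the logarithms of the two effects differ by exactly one. Lemma 8 gives $1\le|E|\Delta$. Letting $\Delta$ decrease to $1/(2\lambda^d)$ yields $|E|\ge2\lambda^d$. ∎

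## 5. Hardness of Simplification

We combine Theorem 5 with the following result of Zuckerman (2007), which derandomizes a reduction of Feige and Kilian (1998).

**Theorem 13 (Zuckerman).** *For every $\varepsilon_0\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with $\chi\le N^{\varepsilon_0}$ from those with $\chi\ge N^{1-\varepsilon_0}$.*

The layers raise this gap to the power $d$, while the size of the causal graph grows only linearly in $d$.

**Theorem 14.** *Let $\varepsilon\in(0,1)$ and $c\ge1$ be constants. The following problems are NP-hard for SMGs $G$ with $n$ vertices in which the effect of one treatment $X$ on one outcome $Y$ is identifiable:*

*(a) distinguishing $L(G)\le n^{\varepsilon}$ from $L(G)\ge n^{c}$;*

*(b) approximating $L(G)$ within a factor of $2^{n^{1-\varepsilon}}$.*

*Both remain NP-hard when no vertex can be pruned without losing identifiability.*

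**Proof.** Let $H$ be an instance from Theorem 13 with $\varepsilon_0\le1/4$, and let $G=G_d(H)$. We may assume that $N$ is large. In the first case, Theorem 5 gives $L(G)\le2(3N^{\varepsilon_0})^d$. In the second case $\chi_f\ge N^{3/4}/(1+\ln N)\ge N^{1/2}$, and so $L(G)\ge2N^{d/2}$.

For (a), take $d=\lceil2c\rceil+1$ and $\varepsilon_0=\varepsilon/(2d)$. Then $n=\Theta(N)$. The first bound is $O(N^{\varepsilon/2})$ and the second is at least $N^{c+1/2}$. For large $N$ they lie below $n^\varepsilon$ and above $n^c$, respectively.

For (b), take $\varepsilon_0=1/4$ and $d=N^k$ for a fixed integer $k>1/\varepsilon$. The graph has $n=2N^{k+1}+2$ vertices and can be built in polynomial time. The ratio of the two bounds is $(N^{1/4}/3)^d\ge2^d$, and $d>n^{1-\varepsilon}$ for large $N$.

The last assertion is Lemma 7. ∎

The exponent in (b) is essentially optimal. The algorithm of Tian and Pearl writes any identifiable effect using at most $n$ factors $Q[\cdot]$. Each factor is reached in at most $n$ rounds, and each round uses at most $2n$ marginals of the previous expression. Hence $L(G)\le n(2n)^n$, and approximation within $2^{O(n\log n)}$ is trivial.

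An algorithm cannot be expected to run in time polynomial in $n$ when every expression is exponentially long. The natural requirement is that it be fast whenever a short expression exists. The analogous property of a proof system is called automatability (Alekhnovich and Razborov, 2008; Atserias and Müller, 2020). Part (a) rules it out for causal identification.

**Corollary 15.** *Unless P = NP, no algorithm writes an identifying expression for every identifiable effect in time polynomial in $n+L(G)$.*

**Proof.** Suppose the running time is at most $(n+L(G))^a$. Apply Theorem 14(a) with $c=a+1$, and run the algorithm for $(2n)^a$ steps. If $L(G)\le n^\varepsilon$, it halts. If $L(G)\ge n^{a+1}$ and $n$ is large, it cannot have written an identifying expression, so it has not halted. This distinguishes the two cases in polynomial time. ∎

The corollary also holds if size is measured by the total number of symbols. The lower bound counts only terms, and the expression of Lemma 6 has at most polynomially many symbols in $n$ per term.

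One may also name intermediate expressions and reuse them with different value symbols. Call such a description a *program*, and let its *cost* be the number of binary products, quotients and additions in it. Every identifiable effect has a program of polynomial cost, but the least cost is still hard to approximate. The next corollary, unlike our other results, relies on a recent preprint. OpenAI (2026) proves that for every fixed $\theta\in(0,1/3)$ it is NP-hard to distinguish three-colorable $N$-vertex graphs from those whose independent sets all have fewer than $\theta N$ vertices.

**Corollary 16.** *Given this result, the least cost of an identifying program is NP-hard to approximate within any constant factor.*

**Proof.** If $H$ is three-colorable, then (3) and the final normalization give a program of cost at most seven for $G_1(H)$. In the other case, constant weights in (2) show that $\chi_f\ge1/\theta$. A program of cost $t$ unfolds into an expression of length at most $2^t$, so Theorem 5 gives $t\ge\log_2(1/\theta)$. The constant $\theta$ can be arbitrarily small. ∎

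## 6. Examples on Pruning and Length

Theorem 5 determines the shortest length exactly whenever $\chi_f=\chi$. For the napkin graph it gives $L=6$, so the usual expression
$$
P_x(y)=\frac{\sum_wP(x,y\mid z,w)P(w)}{\sum_wP(x\mid z,w)P(w)}
$$
cannot be shortened.

The introductory example is $G_1(H)$ for a path $H$. Here $\chi_f=\chi=2$, so (1) is a shortest expression for every $N\ge2$. The ID algorithm removes $Z_1,W_1,Z_2,W_2,\dots$ in turn. Each removal of a vertex $Z_v$ forms a product of at least three conditionals of the current distribution. Written out without cancellations, its output therefore has length at least $3^N$. If the path is replaced by a complete graph, ID removes the same vertices in the same order, but the shortest length becomes $4N+2$. The course of the recursion thus does not determine how far its result can be simplified.

Our last example concerns pruning itself. Tikka and Karvanen (2018) mention both the number of variables and the number of operations as measures of simplicity. They also caution that a general search over latent projections need not simplify the expression. The conflict between the two aims can be exponential.

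**Corollary 17.** *For every $d\ge1$, there is an SMG with $4d+3$ vertices in which $P_x(y)$ has an identifying expression of length five, but every identifying expression whose terms involve the fewest possible variables has length at least $2\cdot3^d$.*

**Proof.** Let $H$ be a single vertex. In $G_d(H)$, replace $X\to Y$ by the paths $X\to M_i\to Y$ for $i=1,\dots,2d+1$, and call the result $G^*$. The set $\mathbf M$ of mediators satisfies the front-door criterion. This gives the expression
$$
P_x(y)=\sum_{\mathbf m}P(\mathbf m\mid x)\sum_{x'}P(y\mid\mathbf m,x')P(x'),
$$
which has length five and involves $2d+3$ variables. Marginalizing $\mathbf M$ gives a model for $G_d(H)$. Hence the expression of Lemma 6 is also correct in $G^*$, and it involves only the $2d+2$ variables in $\mathbf V_d$.

Every identifying expression involves $X$ and $Y$, since relabeling the values of either can change the effect without changing the distribution of the other variables. If some $M_i$ is omitted, the latent projection contains $X\to Y$. The hedges in the proof of Lemma 7 then show that no vertex of $\mathbf V_d$ can be omitted. An expression with the fewest variables therefore involves exactly $\mathbf V_d$.

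Such an expression also identifies the effect in $G_d(H)$. Given a positive model for $G_d(H)$, let each $M_i$ copy $X$, and let $Y$ read $M_1$ in place of $X$. Replace each $M_i$ and $Y$ independently by a uniform value with probability $\tau>0$. This is a positive model for $G^*$. As $\tau\to0$, its marginal on $\mathbf V_d$ and its effect converge to those of the given model, so the expression is correct there by continuity. Theorem 5 with $\chi_f=1$ now gives the bound. ∎

## 7. Discussion

Deciding whether a causal effect is identifiable takes polynomial time, but finding an expression within any polynomial of the shortest one is NP-hard. This applies to pruning, to symbolic simplification, to searches over do-calculus derivations and to any combination of them. The hardness persists after all unnecessary variables have been removed. Such methods can still be very effective on particular graphs, but unless P = NP they cannot have a general guarantee of this kind.

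The lower bound does not depend on how an expression was derived. Its proof uses only observed variables with two or five values, so it also applies to expressions tailored to those state spaces. It does depend on Definition 2: we do not treat expressions with subtraction. For programs with shared subexpressions we have only the weaker Corollary 16.

Two questions remain open. The layered graphs are dense, and nearly shortest expressions might be found efficiently in graphs of bounded degree or treewidth. Also, our results leave room for a quasi-polynomial guarantee. In a layered graph, giving every vertex of $H$ its own color already yields an expression of length $L(G)^{O(\log n)}$. We do not know whether an algorithm can achieve a bound of this form in every graph.
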